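# MEAN-SQUARE OPTIMAL DENOISING ERASES THE MULTIFRACTAL SCALING OF BOUNDED STATIONARY SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wavelet thresholding is known to alter the local regularity of fractal signals. We determine what the best denoiser for the mean square error does to it. Let a stationary random signal or image, with bounded local energy and positive mean-square regularity, be observed in white Gaussian noise on a bounded window. We prove that its conditional mean has a linear scaling function at positive orders and the same Hölder exponent at almost every point of the window, no point being more singular. This exponent depends only on the power spectrum. If the spectrum decays like $|\xi|^{-\beta}$ in dimension $d$, the exponent is $\beta-d/2$ at every point of the window. Linear scaling extends to minimax denoisers, and to admissible shift-equivariant ones, on closed shift-invariant subsets of periodic Sobolev balls. For stationary signals in such a ball of order at most one, we also bound the frequency beyond which no denoiser can recover the texture.

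## 1. INTRODUCTION AND MOTIVATIONS

In many signals, the useful information lies in the way regularity changes from point to point. Heartbeat intervals are a standard instance: their degree of multifractality differs between healthy and diseased subjects [10]. One would like this information to survive denoising.

Echelard and Lévy Véhel [6] showed that local regularity does not survive hard thresholding, whose output is infinitely smooth beyond a critical scale. Their remedy is to use prior knowledge to extrapolate the fine scales from the coarse ones. This leaves a basic question. Is the loss a weakness of thresholding, or a consequence of minimizing the error? The natural test is the conditional mean $m=E[f\mid Y]$ of the signal $f$ given the data $Y$. It knows the exact law of $f$, including every dependence between scales, and it extrapolates optimally for the mean square error.

A simple example suggests the answer. Take the Weierstrass function

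$$g_H(x)=\sum_{n\ge0}2^{-nH}\sin(2\pi2^nx),$$

and suppose that it is known exactly, up to a uniformly distributed shift. Then $m$ is the convolution of $g_H$ with the posterior density of the shift. We shall see that its exponent is $2H$, at every noise level.

We solve the problem for all stationary signals with bounded local energy and positive mean-square regularity. No independence, mixing or self-similarity is assumed. Although $m$ is a nonlinear function of the data, built from correlations of all orders, *its Hölder exponent at almost every point of the observation window is the local Sobolev exponent of the autocorrelation function*. For a power-law spectrum, this holds at every point of the window.

Earlier work approaches the question from several sides. Donoho [5] proved that soft thresholding returns, with high probability, a function at least as smooth as the original. Gamboa and Loubes [7] and Gloter and Hoffmann [8] obtained rates of reconstruction for multifractal functions. Blau and Michaeli [3] established a general conflict between small error and reproducing the law of the signal. Regularity results for diffusion models, such as [14], concern the dependence of the denoiser on the data, whereas our subject is the function $x\mapsto m(x)$. For Gaussian signals, $m$ is a Wiener filter and its regularity is classical. We know of no earlier determination of this regularity for general non-Gaussian stationary laws.

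Section 2 fixes the notation. Section 3 states and proves the main theorem, and extends it to denoisers that are optimal over a class of deterministic signals. Section 4 studies the critical scale, and Section 5 gives examples.

## 2. FREQUENCY BANDS AND LOCAL REGULARITY

Write $\tau_ug=g(\cdot-u)$, let $B_\rho$ be the ball of radius $\rho$ centred at $0$ in $\mathbb R^d$, and set

$$\|g\|_{\rm ul}=\sup_z\|g\|_{L^2(z+[0,1]^d)}.$$

We use Littlewood–Paley bands in place of wavelet coefficients, because they commute with shifts. Let $\varphi_0$ be smooth, radial and non-increasing, equal to $1$ on $B_1$ and to $0$ outside $B_2$. For $j\ge1$ put $\varphi_j(\xi)=\varphi_0(2^{-j}\xi)-\varphi_0(2^{1-j}\xi)$. The operator $\Delta_j$ multiplies $e^{2\pi i\xi\cdot x}$ by $\varphi_j(\xi)$, and its kernel is $\check\varphi_j$.

The *pointwise exponent* $\alpha_g(t)$ is the supremum of the $\gamma$ such that $g$ differs from a polynomial by $O(|x-t|^\gamma)$ near $t$. The *local exponent* $\alpha^l_g(t)$ is the supremum of the $\gamma$ such that $g$ is $C^\gamma$ in a neighbourhood of $t$. It is at most $\alpha_g(t)$, and at most $\liminf_{x\to t}\alpha_g(x)$. The *scaling function* on a bounded nonempty open set $\Omega$ is

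$$\zeta_g(q)=\liminf_{j\to\infty}\frac{\log_2\int_\Omega|\Delta_jg|^q}{-j},\qquad q>0.$$

A nonlinear $\zeta_g$ is the usual signature of multifractality.

We use Bernstein's inequalities freely, together with the following standard facts, valid when $\|g\|_{\rm ul}<\infty$ (see [1, 11]).

- **(F1)** If $\sigma>0$ and $\sup_B|\Delta_jg|=O(2^{-\sigma j})$ for each ball $B$, then $g$ is continuous and $\alpha_g^l\ge\sigma$ everywhere.
- **(F2)** If $0<\gamma<\alpha_g(t)$, then $|\Delta_jg(x)|\le C(2^{-j}+|x-t|)^\gamma$ for $x$ near $t$.
- **(F3)** If $g$ vanishes on $x+B_\rho$, then $|\Delta_jg(x)|\le C_{M,\rho}2^{-Mj}\|g\|_{\rm ul}$ for every $M$.

Our signal is a real, measurable, strictly stationary random field $f$ on $\mathbb R^d$. We assume that it has *bounded local energy*: $\|f\|_{\rm ul}\le R$ almost surely, for a constant $R$. Its autocorrelation $\Gamma(z)=E f(z)f(0)$ is the Fourier transform of a finite positive measure $\mu$, the power spectrum. Put

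$$e_j=E(\Delta_jf(0))^2,\qquad w_j=\|\Delta_j\Gamma\|_{\rm ul},$$

$$s=\liminf_{j\to\infty}\frac{\log_2e_j}{-2j},\qquad h=\liminf_{j\to\infty}\frac{\log_2w_j}{-j}.$$

Thus $s$ is the mean-square regularity of $f$, and $h$ is the local Sobolev exponent of $\Gamma$.

We say that the spectrum is a *power law* of order $\beta>d$ if $\mu$ has a density $S(\xi)=|\xi|^{-\beta+o(1)}$ at infinity. We use the same term if $f$ is $\mathbb Z^d$-periodic and $S(k)=E|\hat f(k)|^2=|k|^{-\beta+o(1)}$.

**Proposition 2.1.** *For every $\rho>0$ there is $c_\rho>0$ such that*

$$\|\Delta_j\Gamma\|_{L^2(B_\rho)}\ge c_\rho w_j\quad\text{for all }j. \tag{1}$$

*Moreover $2s\le h\le2s+d/2$. For a power law of order $\beta$, one has $h=2s+d/2=\beta-d/2$.*

*Proof.* Inequality (1) is Wiener's classical observation on positive definite functions. Both $(\Delta_j\Gamma)^2$ and $1_{B_{\rho/2}}*1_{B_{\rho/2}}$ are positive definite, so their convolution is maximal at $0$. The second function is supported in $\overline{B_\rho}$ and bounded below on $B_{\rho/2}$. Covering a unit cube by translates of $B_{\rho/2}$ gives (1).

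Next, $e_j=\int\varphi_j^2\,d\mu$ and $\|\Delta_j\Gamma\|_\infty=\int\varphi_j\,d\mu$. Hence $w_j\le3(e_{j-1}+e_j+e_{j+1})$, and Bernstein's inequality gives $e_j\le C2^{jd/2}w_j$. For a power law, $2s=\beta-d$, and Plancherel's formula gives $w_j\le2^{-j(\beta-d/2)+o(j)}$. ∎

## 3. LOCAL REGULARITY OF OPTIMALLY DENOISED SIGNALS

### 3.1 The conditional mean

We observe $Y=f+\varepsilon W$ on $\Omega$, where $W$ is a white Gaussian noise independent of $f$. That is, we observe $Y(u)=\langle f,u\rangle+\varepsilon W(u)$ for $u\in L^2(\Omega)$. Let $m(x)=E[f(x)\mid Y]$ for $x\in\mathbb R^d$.

**Theorem 3.1.** *Let $f$ be stationary with bounded local energy, and assume $s>0$. For every $\varepsilon>0$, the following statements hold almost surely.*

1. *At every $t\in\Omega$, $\alpha_m^l(t)=h$ and $\alpha_m(t)\ge h$. At almost every $t\in\Omega$, $\alpha_m(t)=h$. For all $q>0$, $\zeta_m(q)=qh$.*
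2. *If $h=2s+d/2$, then $\alpha_m(t)=h$ at every $t\in\Omega$. In particular, for a power law of order $\beta$, $\alpha_m\equiv\beta-d/2$ on $\Omega$.*

*The same conclusions hold when the map $Y\mapsto m$ is applied to $g+\varepsilon W$, for any fixed $g\in L^2(\Omega)$.*

The value $h=\infty$ is allowed. The exponent of the output thus depends neither on the input, nor on the noise level, nor on any feature of the law beyond its power spectrum. To interpret it, consider the periodic Wiener filter, with gains $S(k)/(S(k)+\varepsilon^2)$. It turns white noise into a Gaussian series with variances comparable to $S(k)^2$, whose Sobolev exponent is $h$. Nonlinearity may greatly reduce the error, but it leaves this exponent unchanged.

### 3.2 Minimax and admissible denoisers

The phenomenon does not require a random model for the signal. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $\Omega=(0,1)^d$. A denoiser is a measurable map $D$ from the data to $L^2(\mathbb T)$, with risk $\mathcal R(D,g)=E\|D(g+\varepsilon W)-g\|_2^2$. It is *minimax* on a class $\mathcal F$ if it minimizes $\sup_{\mathcal F}\mathcal R(D,\cdot)$. It is *admissible* if no denoiser does at least as well throughout $\mathcal F$ and strictly better somewhere in $\mathcal F$.

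**Corollary 3.2.** *Let $\mathcal F\ne\emptyset$ be shift-invariant, closed in $L^2(\mathbb T)$ and bounded in the Sobolev space $H^\sigma(\mathbb T)$, with $\sigma>0$. Suppose that $D$ is minimax, or that it is admissible and commutes with shifts. Then there is $h\in[2\sigma,\infty]$ such that, for every $g\in L^2(\mathbb T)$, the output $D(g+\varepsilon W)$ almost surely satisfies statement 1 of Theorem 3.1.*

In other words, a shift-equivariant method that returns multifractal scaling with positive probability can always be improved in mean square error. The proof is Wald's complete class argument [15].

*Proof.* The closed convex hull $\mathcal K$ of $\mathcal F$ is compact in $L^2$. Projection onto $\mathcal K$ strictly reduces the loss of any output outside $\mathcal K$, so an admissible $D$ takes its values in $\mathcal K$ almost surely. The risk of a $\mathcal K$-valued denoiser is continuous on $\mathcal F$.

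Let $\mathcal R_0=\mathcal R(D,\cdot)$ in the admissible case, and let $\mathcal R_0$ be the minimax value in the other case. In both cases $\mathcal R_0$ is continuous and shift-invariant, $\mathcal R(D,\cdot)\le\mathcal R_0$, and no denoiser has risk strictly below $\mathcal R_0$ throughout $\mathcal F$.

For $\mathcal K$-valued $D'$ and probability measures $\pi$ on $\mathcal F$, consider

$$\int(\mathcal R(D',g)-\mathcal R_0(g))\,\pi(dg).$$

It is convex and continuous in $D'$ for the mean-square norm under pure noise. It is affine and continuous in $\pi$, which ranges over a compact convex set. By the minimax theorem [13], there is a $\pi$ that makes it nonnegative for all $D'$. Conjugating $D'$ by shifts shows that every shift of $\pi$ has this property, and hence so does their stationary average $\bar\pi$.

Take for $D'$ the conditional mean $m$ under $\bar\pi$. Then

$$E\|D-m\|_2^2=\int(\mathcal R(D,g)-\mathcal R(m,g))\,\bar\pi(dg)\le0.$$

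So $D=m$ almost surely, and Theorem 3.1 applies with $s\ge\sigma$. ∎

### 3.3 The power spectrum controls correlations of all orders

Dividing $f$ by $\varepsilon$, we assume $\varepsilon=1$. Let $P_0$ be the law of pure noise, with expectation $E_0$, and put $\mathcal E_g=\exp(Y(g)-\|g\|^2/2)$ for $g\in L^2(\Omega)$. By the Cameron–Martin formula, $g+W$ has law $\mathcal E_gP_0$. All the laws in Theorem 3.1 therefore have the same null sets, and we may work under $P_0$.

Write $E_\pi$ for the average over the signal alone. In $\mathcal E_f$ and in tensor powers, $f$ is restricted to $\Omega$. Bayes' formula reads

$$m=N/Z,\qquad N(x)=E_\pi[f(x)\mathcal E_f],\qquad Z=E_\pi\mathcal E_f .$$

Here $0<Z<\infty$ almost surely and $\|N\|_{\rm ul}\le RZ$. Thus $m$ and $N$ have the same exponents.

We recall some facts on Wiener chaos [12]. One has $\mathcal E_g=\sum_nI_n(g^{\otimes n})/n!$, where the multiple integrals satisfy $E_0I_n(u)^2\le n!\|u\|^2$, with equality for symmetric $u$. For a functional $F$ with chaos components $F_n$, set $V_a(F)=\sum_na^nE_0F_n^2$. Nelson's hypercontractive inequality states that

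$$(E_0|F|^q)^{2/q}\le V_{q-1}(F),\qquad q\ge2. \tag{2}$$

For a bounded random scalar $A$ and a bounded random vector $g$ in a real Hilbert space, define

$$V_a(A,g)=\sum_{n\ge0}\frac{a^n}{n!}\big\|E[Ag^{\otimes n}]\big\|^2=E\big[A\overline{A'}e^{a\langle g,g'\rangle}\big], \tag{3}$$

where primes denote an independent copy. Then $V_a(\Delta_jN(x))=V_a(\Delta_jf(x),1_\Omega f)$. The series in (3) shows that $V_a^{1/2}$ is a seminorm in $A$, at most $CE|A|$, and that it does not increase when a linear contraction is applied to $g$.

**Lemma 3.3.** *Let $a,r,\rho\ge1$, and let $(b_j)$ satisfy*

$$b_0\ge1,\qquad 2^{-r}\le b_{j+1}/b_j\le2^{-1/r},\qquad w_j\le b_j\quad(j\ge0).$$

*Then $V_a(\Delta_jN(x))\le Cb_j^2$ for all $j$ and all $x\in B_\rho$. The constant depends on $a,r,\rho,R,\Omega$, but not otherwise on $(b_j)$.*

*Proof.* Note that $b_j\ge2^{-rj}$. We may assume $j\ge3$ and $\Omega\subset B_\rho$.

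*Step 1: passage to a torus.* Choose a smooth cutoff $\omega$, equal to $1$ on $B_{3\rho}$ and supported in $B_{4\rho}$. Let $\tilde f$ be the periodization of $\omega f$ with period $L=10\rho$. In the rest of this proof, norms are taken on $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$.

Let $U$ be independent of $f$, with a smooth density $p$ supported in $B_\rho$. Then $\tau_Uf$ has the law of $f$, and it agrees with $\tau_U\tilde f$ on $B_{2\rho}$. Restriction to $\Omega$ is a contraction, so (F3) gives

$$V_a(\Delta_jN(x))^{1/2}\le V_a(\Delta_j\tilde f(x-U),\tau_U\tilde f)^{1/2}+C2^{-rj}.$$

Expand $L^dp(u)=\sum_lp_le^{2\pi il\cdot u}$, with $l\in L^{-1}\mathbb Z^d$. The first term on the right is at most $\sum_l|p_l|v_l^{1/2}$, where

$$v_l=V_a\big(e^{2\pi il\cdot U}\Delta_j\tilde f(x-U),\tau_U\tilde f\big)$$

and $U$ is now uniform on $\mathbb T_L$. Since $v_l\le C$ and $(p_l)$ decays rapidly, the terms with $|l|>2^{j-2}$ contribute at most $C2^{-rj}$. It remains to prove $v_l\le Cb_j^2$ for $|l|\le2^{j-2}$.

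*Step 2: two independent copies.* Introduce the cross-correlation $\Phi(u)=\langle\tilde f,\tau_u\tilde f'\rangle$. It is continuous, and $\|\Phi\|_\infty\le C$ because the energy is bounded. In (3), set $u=U'-U$ and average over $U$. This gives

$$v_l=L^{-2d}\,E\int_{\mathbb T_L}e^{-2\pi il\cdot u}\,(\Delta_j^2\Phi)(u)\,e^{a\Phi(u)}\,du .$$

The product of the first two factors has its frequencies in $2^{j-2}\le|k|\le2^{j+2}$. By the Cauchy–Schwarz inequality,

$$v_l\le C\,(E\|\Delta_j\Phi\|_2^2)^{1/2}\sum_{|i-j|\le2}(E\|\Delta_ie^{a\Phi}\|_2^2)^{1/2}. \tag{4}$$

Fix an integer $M>r$. If $g=\sum_ng_n$ and $\|\partial^\gamma g_n\|_2\le2^{n|\gamma|}\beta_n$ for $|\gamma|\le M$, then Plancherel's formula gives

$$\|\Delta_ig\|_2\le C\sum_n\min(1,2^{-M(i-n)})\,\beta_n . \tag{5}$$

For $\beta_n=b_n$, the right-hand side is at most $Cb_i$. We apply this remark to each factor in (4).

*Step 3: the linear factor.* Let $\kappa(z)=\int\omega(y+z)\omega(y)\,dy$, and let $\tilde\Gamma$ be the periodization of $\kappa\Gamma$. With unnormalized Fourier coefficients, the $k$-th coefficient of $\tilde\Gamma$ is $E|\widehat{\tilde f}(k)|^2$. By independence, its square is $E|\hat\Phi(k)|^2$. Hence

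$$E\|\Delta_i\Phi\|_2^2=\|\Delta_i\tilde\Gamma\|_2^2\le Cb_i^2. \tag{6}$$

The last inequality is (5) applied to the periodizations $g_n$ of $\kappa\Delta_n\Gamma$, for which one may take $\beta_n=Cw_n$.

*Step 4: the nonlinear factor.* We use Meyer's telescoping argument (see [1]). Put $\Phi_n=\sum_{i\le n}\Delta_i\Phi$ and $\Phi_{-1}=0$. Then

$$e^{a\Phi}-1=\sum_{n\ge0}\Psi_n\Delta_n\Phi,\qquad \Psi_n=a\int_0^1e^{a(\Phi_{n-1}+t\Delta_n\Phi)}\,dt .$$

Since $\Phi$ is bounded, Bernstein's inequality and the chain rule give $\|\partial^\gamma\Psi_n\|_\infty\le C2^{n|\gamma|}$, with a deterministic constant. So (5) applies with $\beta_n=C\|\Delta_n\Phi\|_2$. Minkowski's inequality and (6) yield $E\|\Delta_ie^{a\Phi}\|_2^2\le Cb_i^2$. Inserting both bounds in (4) ends the proof. ∎

The next lemma converts a lower bound in mean square into an almost sure one.

**Lemma 3.4.** *If real functionals $F^{(n)}$ of white noise satisfy $\inf_nE_0(F^{(n)})^2>0$ and $\sup_nV_3(F^{(n)})<\infty$, then $P_0(F^{(n)}\to0)=0$.*

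*Proof.* Take independent white noises $Y,Y'$ and set

$$X_n(\theta)=F^{(n)}(Y\cos\theta+Y'\sin\theta).$$

This is a stationary process on the circle, with $EX_n(\theta)X_n(0)=\sum_kE_0(F^{(n)}_k)^2\cos^k\theta$. The Fourier coefficients of $\cos^k\theta$ are nonnegative. The random Fourier coefficients $\xi_{n,l}$ of $X_n$ therefore satisfy

$$\sum_le^{|l|}E|\xi_{n,l}|^2\le2\sum_kE_0(F^{(n)}_k)^2(\cosh1)^k\le C.$$

Thus $X_n$ has a version that is holomorphic in $|\operatorname{Im}\theta|<1/4$, with $E\sup|X_n|^2\le C$ on this strip. By the theorems of Montel and Prokhorov, a subsequence converges in law to a random holomorphic function $X$.

For real $\theta$, the variables $X(\theta)$ all have the same law, and $X(0)$ and $X(\pi/2)$ are independent. By (2), the fourth moments of $F^{(n)}$ are bounded, so $EX(0)^2>0$. Hence $p:=P(X\equiv0)<1$.

If $X\not\equiv0$, it has finitely many zeros in $[0,2\pi]$. Fubini's theorem then gives $P(X(0)=0)=p$. Consequently

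$$p\le P(X(0)=X(\pi/2)=0)=p^2,$$

so $p=0$. Finally, Fatou's lemma and convergence in law give $P_0(F^{(n)}\to0)\le P(|X(0)|\le\delta)$ for every $\delta>0$. Let $\delta\to0$. ∎

### 3.4 Proof of Theorem 3.1

*No point is more singular than $h$.* Let $0<\sigma<h$. Lemma 3.3 applies with $b_j=C2^{-\sigma j}$. By (2) and the Borel–Cantelli lemma, for any $q\ge2$ and $\rho\ge1$, almost surely

$$\|\Delta_jN\|_{L^q(B_{\rho+1})}\le j2^{-\sigma j}\quad\text{for large }j.$$

Write $\Delta_jN=(\Delta_{j-1}+\Delta_j+\Delta_{j+1})\Delta_jN$. Hölder's inequality and (F3) give

$$\sup_{B_\rho}|\Delta_jN|\le C2^{jd/q}\|\Delta_jN\|_{L^q(B_{\rho+1})}+CZ2^{-\sigma j}.$$

Let $q\to\infty$ and $\sigma\to h$. By (F1), $\alpha_m\ge\alpha_m^l\ge h$ everywhere. We also get $\zeta_m(q)\ge qh$ for all $q>0$. This proves the theorem if $h=\infty$, so we now assume $h<\infty$.

*Almost every point has exponent $h$.* Fix $0<\eta<h$. We select scales at which Lemma 3.3 is sharp, by the classical device of Pólya peaks. Put $\psi(u)=hu-\eta|u|$. For each integer $n\ge0$, let $j=j_n$ maximize $w_i2^{\psi(i-n)}$ over $i\ge0$. The maximum exists because $w_i2^{(h-\eta)i}\to0$. Set

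$$b_i=w_j\,2^{\psi(j-n)-\psi(i-n)}.$$

Then $w_i\le b_i$, $b_j=w_j$, and $2^{-h-\eta}\le b_{i+1}/b_i\le2^{-h+\eta}$. Furthermore

$$2^{(h+\eta)j}w_j\ \ge\ b_0\ \ge\ \max_{i\le n}2^{(h+\eta)i}w_i\ \longrightarrow\ \infty\qquad(n\to\infty). \tag{7}$$

In particular $j_n\to\infty$.

Fix $t\in\Omega$ and let $F^{(n)}=\Delta_{j_n}N(t)/w_{j_n}$. For large $n$, Lemma 3.3 bounds $V_3(F^{(n)})$ uniformly. The first chaos of $\Delta_jN(t)$ has kernel $y\mapsto\Delta_j\Gamma(t-y)$ on $\Omega$, so (1) bounds $E_0(F^{(n)})^2$ from below. By Lemma 3.4 and (7), almost surely

$$\limsup_{j\to\infty}2^{(h+\eta)j}|\Delta_jN(t)|=\infty. \tag{8}$$

By Fubini's theorem, almost surely (8) holds for almost every $t\in\Omega$ and all rational $\eta>0$. Now (F2) gives $\alpha_m=h$ almost everywhere in $\Omega$. Since these points are dense, $\alpha_m^l=h$ throughout $\Omega$. If $\zeta_m(q)>q(h+\eta)$ for some $q$ and $\eta$, then

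$$\sum_j\int_\Omega\big(2^{(h+\eta)j}|\Delta_jN|\big)^q<\infty,$$

which contradicts (8). Statement 1 is proved.

*Every point has exponent $h$ when $h=2s+d/2$.* The idea is that $\Delta_jN$ is positively correlated with the noise on every cube slightly larger than $2^{-j}$.

Fix an open ball $B$ with closure in $\Omega$, a number $\delta\in(0,1)$, and $0<\eta<\min(h,\delta d/10)$. We consider only the infinitely many $j$ with $e_j\ge2^{-(2s+\eta)j}$. Let $Q$ range over the dyadic cubes of side $2^{-\lfloor(1-\delta)j\rfloor}$ contained in $B$. There are at most $C2^{jd}$ of them. Below, "eventually" means almost surely for all large such $j$ and all $Q$.

Put $Y_j(x)=Y(1_\Omega\check\varphi_j(x-\cdot))$ and $Tf=1_\Omega\Delta_j(1_Q\Delta_jf)$. Then

$$\int_QY_j\,\Delta_jN=E_\pi[Y(Tf)\mathcal E_f]=M_Q+D_Q,$$

where

$$M_Q=E_\pi[\langle Tf,f\rangle\mathcal E_f],\qquad D_Q=E_\pi[(Y(Tf)-\langle Tf,f\rangle)\mathcal E_f].$$

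By (F3), $\langle Tf,f\rangle=\int_Q(\Delta_jf)^2+O(2^{-Mj})$ for every $M$, uniformly in $f$ and $Q$. Apply Jensen's inequality under the law of $f$ reweighted by $\int_Q(\Delta_jf)^2$. This yields

$$M_Q\ge|Q|e_j\exp(Y(g_Q)-C)-C_MZ2^{-Mj},$$

where $g_Q$, the mean of $1_\Omega f$ under the reweighted law, is deterministic and has norm at most $C$. Gaussian tails and the Borel–Cantelli lemma show that eventually

$$M_Q\ge|Q|2^{-(2s+2\eta)j}.$$

To bound $D_Q$, differentiate the expansion of $\mathcal E_{g+tu}$ at $t=0$:

$$(Y(u)-\langle u,g\rangle)\mathcal E_g=\sum_{n\ge0}\frac{I_{n+1}(u\otimes g^{\otimes n})}{n!}.$$

The operator $1_\Omega\Delta_j$ is a contraction of $L^2$, and $n+1\le2^n$. With Lemma 3.3, we obtain

$$V_a(D_Q)\le\sum_n\frac{a^{n+1}(n+1)}{n!}\big\|E_\pi[Tf\otimes f^{\otimes n}]\big\|^2\le a\int_QV_{2a}(\Delta_jN(x))\,dx\le C|Q|2^{-2(h-\eta)j}.$$

Using (2) with $q\eta>d+1$, we find that eventually $|D_Q|\le|Q|^{1/2}2^{-(h-2\eta)j}$. Since $h=2s+d/2$, this implies

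$$|D_Q|/M_Q\le2^{-(\delta d/2-4\eta)j}\longrightarrow0.$$

Each $Y_j(x)$ is a centred Gaussian variable of variance at most $C2^{jd}$. The same moment argument shows that eventually $\int_Q|Y_j|\le|Q|2^{(d/2+\eta)j}$. Combining the three estimates, eventually

$$\sup_Q|\Delta_jN|\ge\tfrac12\,2^{-(h+3\eta)j}.$$

Apply (F2) on the cube containing $t$. It gives $(1-\delta)\alpha_m(t)\le h+3\eta$, simultaneously for all $t\in B$. Let $\eta$ and $\delta$ tend to $0$ along sequences, and cover $\Omega$ by countably many balls. ∎

## 4. THE CRITICAL SCALE OF THE OPTIMAL DENOISER

Theorem 3.1 concerns infinitely fine scales at a fixed noise level. We now give a finite-scale counterpart, uniform in the law and in $\varepsilon$. In this section, $f$ is stationary on $\mathbb T$ and is observed on all of $\mathbb T$. We assume that, for some $0<\sigma\le1$ and $J\ge0$,

$$\sum_k(1+|k|^2)^\sigma|\hat f(k)|^2\le1\ \text{ almost surely},\qquad\varepsilon=2^{-\sigma J}. \tag{9}$$

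**Theorem 4.1.** *Assume (9).*

1. *For every $j\ge1$ and every denoiser $D$ with finite second moment, possibly randomized,*
$$E\langle\Delta_jD,\Delta_jf\rangle\le2^{-\sigma(j-J-2)}\big(E\|\Delta_jD\|_2^2\;E\|\Delta_jf\|_2^2\big)^{1/2}.$$
2. *Let $\delta,M>0$. There are $C,c>0$, depending only on $d,\sigma,\delta,M$, such that the following holds for each $j\ge J$ with probability at least $1-C2^{-cj}$. Either $\|\Delta_jm\|_\infty\le2^{-Mj}$, or*
$$\big|\{x:\ |\Delta_jm(x)|\ge2^{-\delta j}\|\Delta_jm\|_\infty\}\big|\ge2^{-dJ-\delta j}. \tag{10}$$

Intuitively, any texture that a method places well beyond octave $J$ is almost uncorrelated with the true one. Moreover, the peaks of a signal at octave $j$ may occupy a volume as small as $2^{-dj}$, whereas those of $m$ essentially stop concentrating at volume $2^{-dJ}$.

*Proof of 1.* Fix $k\ne0$ and put $u=k/(2|k|^2)$. By stationarity, we may generate $f$ by drawing $f_0$ with the same law and then choosing $f_0$ or $\tau_uf_0$ according to a fair sign. This sign multiplies $\hat f_0(k)$. Set $a=\|f_0-\tau_uf_0\|_2/(2\varepsilon)$. From (9) and $\sin^2x\le|x|^{2\sigma}$, we get $a^2\le(2^{J+1}/|k|)^{2\sigma}$.

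Given $f_0$, the data reduce to $X=\pm a+\xi$ with $\xi$ standard Gaussian, and the conditional mean of the sign is $\tanh(aX)$. Its second moment equals its correlation with the sign, which is $E\tanh(a^2+a\xi)\le a^2$. By Jensen's inequality,

$$E|\hat m(k)|^2\le(2^{J+1}/|k|)^{2\sigma}E|\hat f(k)|^2.$$

Summing over the band gives $E\|\Delta_jm\|_2^2\le2^{-2\sigma(j-J-2)}E\|\Delta_jf\|_2^2$. Since $E\langle\Delta_jD,\Delta_jf\rangle=E\langle\Delta_jD,\Delta_jm\rangle$, the Cauchy–Schwarz inequality concludes. ∎

*Proof of 2.* We may suppose that $j$ is large. Divide $f$ by $\varepsilon$, so that the noise has level one and $\|f\|_2\le2^j$. Since $\varepsilon\le1$, it suffices to prove the alternative in these units. Put

$$\eta=\frac{\min(\delta,1)}{3d},\qquad\Lambda=2^{J+\eta j},\qquad\lambda=2^{-\sigma\eta j}.$$

Then

$$\sum_k(|k|/\Lambda)^{2\sigma}|\hat f(k)|^2\le\lambda^2. \tag{11}$$

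Superscripts $-$ and $+$ denote the projections on $|k|\le\Lambda$ and $|k|>\Lambda$. In particular $\|f^+\|_2\le\lambda$.

*Step 1: reduction to a polynomial in the noise.* Let $\pi$ be the law of $f$. Define

$$Z^-=E_\pi\mathcal E_{f^-},\qquad\ell(f)=\mathcal E_{f^-}/Z^-,\qquad\nu=\ell\pi,\qquad Z^+=E_\nu\mathcal E_{f^+}.$$

The law of $Y$ is $Z^+P_1$, where $P_1=Z^-P_0$. Under $P_1$, the part $Y^+$ is pure noise independent of $Y^-$, and $E_1(Z^+-1)^2\le e^{\lambda^2}-1$. At the cost of $C\lambda$ in probability, we may work under $P_1$ and discard the event $Z^+<1/2$.

Let $g=Z^+\Delta_jm=E_\nu[\Delta_jf\,\mathcal E_{f^+}]$, and let $G$ be the sum of its chaos components in $Y^+$ of order at most $K$. Then $E_1\|g-G\|_2^2\le e\,4^j\lambda^{2K}$. Both functions are trigonometric polynomials of degree at most $2^{j+1}$. By Bernstein's and Markov's inequalities, we can fix $K=K(d,\sigma,\delta,M)$ so that

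$$\|g-G\|_\infty\le2^{-(M+3)j} \tag{12}$$

outside an event of probability $C2^{-j}$.

Put $v(x)=E_1[G(x)^2\mid Y^-]$ and $v_*=\max v$. Apply (2) conditionally on $Y^-$, and use $\|G\|_\infty\le C2^{jd/q}\|G\|_q$ with $q\eta>d+1$. Outside an event of probability $C2^{-j}$,

$$\|G\|_\infty\le2^{\eta j}\sqrt{v_*}. \tag{13}$$

*Step 2: $v$ has almost no high frequencies.* By the chaos expansion,

$$v(x)=E_{\pi\otimes\pi}\Big[\ell(f)\ell(f')\,\Delta_jf(x)\Delta_jf'(x)\sum_{n\le K}\frac{\langle f^+,f'^+\rangle^n}{n!}\Big].$$

Thus $\hat v(l)=E_{\pi\otimes\pi}[\ell(f)\ell(f')A_l(f,f')]$ with $|A_l|\le e\,4^j$. Shifting both $f$ and $f'$ by $u$ multiplies $A_l$ by $e^{-2\pi il\cdot u}$. Stationarity therefore gives

$$e^{2\pi il\cdot u}\,\hat v(l)=E_{\pi\otimes\pi}[\ell(\tau_uf)\ell(\tau_uf')A_l(f,f')]. \tag{14}$$

Since $f^-$ lies in a bounded finite-dimensional set, both sides are entire in $u$. We may thus take $u=iy$ with $y\in\mathbb R^d$. One has

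$$|\ell(\tau_{iy}f)|=\exp(Y(f_y)-\|f^-\|_2^2/2)/Z^-,\qquad \hat f_y(k)=\cosh(2\pi k\cdot y)\,\widehat{f^-}(k).$$

For $|y|=1/(2\pi\Lambda)$, use (11) and the inequality $\sinh^2x\le2|x|^{2\sigma}$ on $[-1,1]$. They give

$$E_1|\ell(\tau_{iy}f)|=\exp\Big(\tfrac12\sum_{|k|\le\Lambda}\sinh^2(2\pi k\cdot y)|\hat f(k)|^2\Big)\le e.$$

Outside an event of probability $C2^{-j}$, we therefore have $E_\pi|\ell(\tau_{iy}f)|\le2^j$ for the $2d$ such vectors $y$ on the coordinate axes. Then (14) yields

$$|\hat v(l)|\le e\,16^j\exp(-|l|_\infty/\Lambda)\quad\text{for all }l.$$

Since $\Lambda\le4^j$, the function $v$ is uniformly within $2^{-2(M+2)j}$ of a trigonometric polynomial of degree at most $Cj\Lambda$.

*Step 3: conclusion.* If $\sqrt{v_*}\le2^{-(M+1)j}$, then (12) and (13) give $\|\Delta_jm\|_\infty\le2^{-Mj}$.

Otherwise, the approximation error in Step 2 is at most $4^{-j}v_*$. By Bernstein's inequality, the set $\mathcal A=\{v\ge v_*/4\}$, which depends only on $Y^-$, has measure at least $c(j\Lambda)^{-d}$. The inequality of Carbery and Wright [4] states that a Gaussian polynomial $X\ne0$ of degree at most $K$ satisfies

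$$P\big(|X|\le t(EX^2)^{1/2}\big)\le CKt^{1/K}.$$

The constant does not depend on the number of variables, so the inequality extends to $L^2$ limits. Apply it to $G(x)$, conditionally on $Y^-$, and integrate over $x\in\mathcal A$. Outside an event of probability $C2^{-\eta j/K}$, we get $|G|\ge2^{-\eta j}\sqrt{v_*}$ on at least half of $\mathcal A$. There, (12) and (13) give $|g|\ge\frac14 2^{-2\eta j}\|g\|_\infty$. As $2\eta<\delta$ and $d\eta<\delta$, (10) follows. ∎

Almost up to octave $J$, on the other hand, extrapolation can succeed. The reason is the fast estimation of the shift of a rough signal, which is classical for cusps [9].

**Proposition 4.2.** *Let $g$ be deterministic and satisfy the Sobolev bound in (9). Suppose that $\|g-\tau_ug\|_2\ge c|u|^{H}$ on $\mathbb T$, with $c>0$ and $H\ge\sigma$. Let $f=\tau_Ug$ with $U$ uniform, let $\varepsilon=2^{-\sigma J}$, and fix $0<\gamma<\sigma/H$. Then, with the convention $0/0=0$,*

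$$\sup_{j\le\gamma J}\ \sup_{1\le q\le\infty}\frac{\|\Delta_j(m-f)\|_q}{\|\Delta_jf\|_q}\longrightarrow0\quad\text{in probability as }J\to\infty.$$

*Proof.* Choose $\gamma<\gamma'<\sigma/H$. Let $\hat U$ maximize $Y(\tau_ug)$ over the regular grid with $\lceil2^J\rceil^d$ points. Put $a(u)=\|\tau_ug-f\|_2$. The grid point $u_0$ nearest to $U$ satisfies $a(u_0)\le C\varepsilon$. If $|u-U|>2^{-\gamma'J}$, then $a(u)\ge c\varepsilon2^{(\sigma-\gamma'H)J}$.

Given $U$, the variable $Y(\tau_{u_0}g-\tau_ug)$ is Gaussian, with mean $(a(u)^2-a(u_0)^2)/2$ and standard deviation at most $\varepsilon(a(u)+a(u_0))$. A union bound shows that $P(|\hat U-U|>2^{-\gamma'J})\to0$.

Draw $U'$ from the posterior, independently of $U$ given $Y$. Since $(U',Y)$ has the law of $(U,Y)$, we get $P(|U'-U|>2^{1-\gamma'J})\to0$. Now $m-f=E[\tau_{U'}g-\tau_Ug\mid Y,U]$. By Bernstein's inequality, the double supremum is at most

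$$E\big[\min(2,C2^{\gamma J}|U'-U|)\mid Y,U\big],$$

whose expectation tends to $0$. ∎

In dimension one, the hypothesis holds for a multiple of $g_H$, for any $H>\sigma$. To see this, keep only the term with $2^n|u|\in(1/4,1/2]$. Thus $J$ cannot be replaced by a fixed smaller fraction of $J$ in statement 1 of Theorem 4.1. In the normalization $\varepsilon=2^{-n/2}$ of [6], one has $J=n/(2\sigma)$, to be compared with the critical scale $n/(1+2\sigma)$ of thresholding.

## 5. EXAMPLES

**The Weierstrass function.** For $g_H$ with a uniform shift, $S(\pm2^n)=4^{-nH}/4$, and $S$ vanishes elsewhere. Hence $s=H$ and $h=2H$, the smallest value allowed by Proposition 2.1. For $H=1/2$, the exponent used in [6], the optimal output has local exponent $1$ everywhere.

**A multifractal wavelet series.** Let $\nu$ be the binomial measure with weights $p$ and $1-p$, and let $I_{jk}$ be the dyadic intervals. Let $\psi_{jk}$ be the periodization of $\psi(2^jx-k)$, where $\psi$ is a Meyer wavelet in the Schwartz class. With independent fair signs and a uniform shift, set

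$$f=\tau_U\sum_{j,k}\pm\,\nu(I_{jk})\,\psi_{jk}.$$

This signal is bounded and stationary, and it has the multifractal spectrum of $\nu$ [2]. Put $\vartheta=-\log_2(p^2+(1-p)^2)$. Then

$$S(l)=\sum_{j\ge0}2^{-j(2+\vartheta)}|\hat\psi(2^{-j}l)|^2\asymp|l|^{-2-\vartheta}.$$

By Theorem 3.1, $\alpha_m\equiv3/2+\vartheta$. For $p=1/10$, the pointwise exponent of $f$ takes every value between $0.16$ and $3.3$, while that of $m$ is about $1.79$ everywhere. The optimal denoiser removes the strongest singularities, and it also removes the smoothest points.

**The role of the assumptions.** Without stationarity, one could take a deterministic $f$ and obtain $m=f$. Without the bound on the energy, the value $h$ can be wrong, even when the energy has an exponential tail. Take $\varepsilon=1$, and let $f(x)=\sqrt{2j}\cos(2\pi2^j(x-U))$ with probability $2^{-j}$, for $j\ge1$. Then $S(\pm2^j)=j2^{-j-1}$, so $h=1$. However, $|\hat Y(2^j)|=O(\sqrt{\log j})$ almost surely, and Bayes' formula gives $|\hat N(2^j)|\le2^{-j}e^{-j/2+o(j)}$. Hence $\alpha_m\ge1+1/(2\ln2)$ everywhere.

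Two limits of scope should be noted. First, a sampled signal may contain fewer than $J$ octaves, and Theorem 4.1 then does not constrain the visible ones. Second, Theorem 3.1 and Corollary 3.2 concern exact optimality for the quadratic loss in white Gaussian noise. Adding a faint texture changes the exponents at an arbitrarily small cost in total error, so schemes that impose a regularity, as in [6], remain possible. Under our assumptions, something of this kind is necessary, since minimizing the error alone never returns multifractal scaling.
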